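# On the global convergence of inexact Newton methods for power flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual convergence theory of inexact Newton methods is local, and the region in which it applies typically shrinks as the problem grows. This paper develops a global theory for two classes of network equations with M-matrix Jacobians, in which conditioning enters the iteration counts only through logarithms. The first class contains the power flow equations of direct current grids and, under an M-matrix condition, the reactive power equations with fixed angles. For injections of either sign, a logarithmic number of Newton steps reaches a prescribed mismatch whenever a positive solution exists, even at voltage collapse. The second class contains the active power equations of lossy meshed networks with fixed voltage magnitudes. If these have a solution with angles bounded by $R$ and stability margin $\mu$, the number of steps is $1+R/\mu$ times a logarithm. With a known randomized linear solver, each step costs the number of lines times logarithmic factors. The coupled alternating current equations are covered only when the load buses form clusters of bounded size and local smallness conditions hold.

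## 1 Introduction

Inexact Newton methods solve very large power flow problems efficiently [13]. Idema, Lahaye and Vuik [12] proved that, near the solution, each Newton step reduces the error by about the forcing term. They concluded that convergence is linear in the total number of linear iterations if the linear solver converges linearly. They also noted that their experiments followed this theory at iterates that were probably much too far from the solution for it to apply. As in [10], the guaranteed radius depends on the norm of the inverse Jacobian, which grows with the network. Such a theorem cannot show that a Newton solver is scalable.

In this paper we prove scalability for the two halves of the power flow problem, each in its full non-linear form and on arbitrary meshed networks.

- **Voltage magnitudes.** For direct current grids, and for the reactive power equations with fixed angles under an M-matrix condition, $O(\log(U/\varepsilon))$ inexact Newton steps reach mismatch $\varepsilon$ whenever a positive solution exists. Here $U$ bounds the data and the inverse of the network matrix. The bound does not depend on the distance to voltage collapse.
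- **Voltage angles.** For the lossy active power equations with fixed magnitudes, $O((1+R/\mu)\log\Theta)$ steps lead from a flat start into the region of quadratic convergence. This requires a solution with angles at most $R$ and line angles at least $\mu$ inside the stable range. The quantity $\Theta$ is $2+2R/\mu$ times a bound on the condition number.

We know of no earlier bounds of this kind for either problem. Some restriction is to be expected, since deciding feasibility of general alternating current power flow constraints is strongly NP-hard [4].

Fixed-point methods for power flow are known to converge under global smallness conditions on the loads [5]. For direct current grids, solvability is characterized by a linear matrix inequality [14], and the solvers of [18] each need an additional condition. The equations are convex in the squared voltages, so the monotone Newton theorem [16] applies, but it gives no global rate. Standard interior point bounds [15] grow with the square root of the network size. Without losses, the active power equations are a convex flow problem, for which almost linear time algorithms exist [6]. With losses this variational structure disappears. Uniqueness results and iterations are given in [9, 17], including a linear time algorithm for series-parallel type networks [17], but we know of no comparable bound for general meshed networks.

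Our main tool is a norm in which the Newton remainder is bounded independently of the network. It rests on the classical carré du champ identity [2]. Related estimates are used for quadratic backward stochastic equations [19]. The path-following argument is modeled on self-concordance [15], and maximum-norm Newton theory for convex symmetric problems appears in [8]. A decreasing diagonal shift is used for linear systems in [1]. Measuring errors against a positive vector near a singular solution follows the cone vector technique for positive polynomial systems [11].

Section 2 introduces the network systems and the norm. Section 3 contains the convergence theory, Section 4 applies it to power flow, and Section 5 gives the conclusions.

## 2 Inexact Newton Method on Networks

Inequalities, absolute values, products, quotients and roots of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. A matrix $A$ with non-positive off-diagonal entries is a non-singular M-matrix if $Az>0$ for some $z>0$. In that case $A^{-1}\ge0$ [3].

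The unknowns belong to nodes $1,\dots,n$. There is also a reference node $0$, at which all increments vanish. We call a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$ with Jacobian $J$ a *network system with constant* $M>0$ if:

- there are weights $c_{ij}(x)\ge0$ such that
$$(J(x)u)_i=\sum_{j=0}^n c_{ij}(x)(u_i-u_j),\qquad u_0=0; \tag{1}$$
- with $\Gamma_x(u)_i=\sum_{j=0}^n c_{ij}(x)(u_i-u_j)^2$, we have for all $x$ and $u$
$$|(J(x+s)-J(x))u|\le M\sqrt{\Gamma_x(s)\Gamma_x(u)}\qquad\text{if }\|s\|_\infty\le1/M. \tag{2}$$

Neither symmetry nor convexity is assumed. The main example is
$$F_i(x)=\sum_j f_{ij}(x_i-x_j)-p_i,\qquad x_0=0, \tag{3}$$
where $f_{ij}'>0$ and $\log f_{ij}'$ has Lipschitz constant $M/2$. Since $|e^t-1|\le2|t|$ for $|t|\le1$, a step with $\|s\|_\infty\le 1/M$ changes $c_{ij}$ by at most $Mc_{ij}|s_i-s_j|$. The Cauchy–Schwarz inequality then gives (2).

Every matrix $J$ of the form (1) satisfies
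$$(J+\gamma I)^{-1}\ge0,\qquad\|(J+\gamma I)^{-1}\|_\infty\le1/\gamma\qquad(\gamma>0). \tag{4}$$
It is non-singular exactly when node $0$ can be reached from every node along positive weights, and then $J^{-1}\ge0$.

An inexact Newton step replaces $x$ by $x+s$, where
$$J(x)s=-F(x)+r \tag{5}$$
and $r$ is the residual left by the linear solver.

### 2.1 The Potential Norm

For non-singular $J(x)$ define
$$\|h\|_x=\big\|J(x)^{-1}|h|\big\|_\infty .$$
This norm is monotone in $|h|$. It satisfies $\|J(x)^{-1}h\|_\infty\le\|h\|_x$ and $\|\mathbf 1\|_x=\|J(x)^{-1}\|_\infty$. Applying the Cauchy–Schwarz inequality to each row of $J(x)^{-1}$ gives
$$\|\sqrt{gh}\|_x\le\sqrt{\|g\|_x\|h\|_x}\qquad(g,h\ge0). \tag{6}$$

**Lemma 2.1.** *If $J(x)$ is non-singular, then $\|\Gamma_x(u)\|_x\le2\|J(x)u\|_x^2$ for all $u$.*

*Proof.* Write $J=J(x)$. From $u_i^2-u_j^2=2u_i(u_i-u_j)-(u_i-u_j)^2$ we get $\Gamma_x(u)=2u\,(Ju)-J(u^2)$. Hence
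$$0\le J^{-1}\Gamma_x(u)\le2\|u\|_\infty J^{-1}|Ju|-u^2,$$
and $\|u\|_\infty\le\|Ju\|_x$. □

Bounding $\Gamma_x(u)$ first and applying $J^{-1}$ afterwards would cost a factor of the condition number. Lemma 2.1 avoids that factor.

## 3 Convergence Theory

Let $F$ be a network system with constant $M$, and put $\lambda(x)=M\|F(x)\|_x$.

**Lemma 3.1.** *Let $J(x)$ be non-singular, let $s$ satisfy (5), and let $M\|J(x)s\|_x\le\rho\le1/20$. Then $J(x+s)$ is non-singular, and for all $h$*
$$(1-4\rho)\|h\|_x\le\|h\|_{x+s}\le\frac{\|h\|_x}{1-2\rho}. \tag{7}$$
*Moreover $M\|F(x+s)-r\|_x\le\rho^2$, so that*
$$\lambda(x+s)\le\frac{M\|r\|_x+\rho^2}{1-2\rho}. \tag{8}$$

*Proof.* Write $J=J(x)$ and $E=J(x+s)-J$. As $\|s\|_\infty\le\rho/M$, condition (2) applies. With (6) and Lemma 2.1 it gives
$$\|EJ^{-1}h\|_x\le2\rho\|h\|_x .$$
Thus $J+E=(I+EJ^{-1})J$ is non-singular. For $h\ge0$ the Neumann series gives
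$$\|(J+E)^{-1}h\|_\infty\le\|(I+EJ^{-1})^{-1}h\|_x\le\frac{\|h\|_x}{1-2\rho},$$
which is the upper bound in (7). From $J^{-1}h=(J+E)^{-1}(h+EJ^{-1}h)$ we then find
$$\|h\|_x\le\|h\|_{x+s}+\frac{2\rho}{1-2\rho}\|h\|_x ,$$
which implies the lower bound. Finally, by (2),
$$|F(x+s)-r|=\Big|\int_0^1\big(J(x+ts)-J\big)s\,dt\Big|\le\frac M2\Gamma_x(s),$$
and Lemma 2.1 completes the proof. □

The next theorem is a counterpart of [12, Thm. 3.3] with absolute constants.

**Theorem 3.1.** *Let $J(x)$ be non-singular and $F(x)\ne0$.*

*(i) If $\lambda(x)\le1/40$ and the step (5) has $\eta=\|r\|_x/\|F(x)\|_x\le1$, then*
$$\Big|\frac{\lambda(x+s)}{\lambda(x)}-\eta\Big|\le12\,\lambda(x).$$

*(ii) If $\lambda(x)\le1/100$ and all steps have $\eta\le1/4$, then the iterates converge to a zero $\bar x$ of $F$ with $\|x-\bar x\|_\infty\le2\lambda(x)/M$. The matrix $J(\bar x)$ is non-singular, and the norms $\|\cdot\|_x$ and $\|\cdot\|_{\bar x}$ differ by at most a factor $1.1$.*

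*Proof.* Write $\lambda=\lambda(x)$. Lemma 3.1 with $\rho=2\lambda$ gives
$$(1-8\lambda)(\eta-4\lambda)\le\frac{\lambda(x+s)}{\lambda}\le\frac{\eta+4\lambda}{1-4\lambda},$$
and (i) follows.

In (ii), the values $\lambda_k$ at the iterates therefore satisfy $\lambda_{k+1}\le0.37\lambda_k$. We can take $\rho_k=1.25\lambda_k$, so $\sum_k\rho_k\le2\lambda\le0.02$ and the iterates converge. By (7), all their norms lie between $0.92$ and $1/0.96$ times $\|\cdot\|_x$. In particular the inverse Jacobians stay bounded, and the claims follow on taking the limit. □

So the error is reduced by about the forcing term in a region that is described without reference to $n$ or to a condition number. If $F(x)=0$, statement (ii) holds trivially with $\bar x=x$.

### 3.1 When the Starting Point Is Far from the Solution

Suppose that $F$ has a zero $x^*$ with non-singular Jacobian, and let
$$R\ge\|x^*\|_\infty,\qquad H\ge\|J(x^*)^{-1}\|_\infty .$$
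Algorithm 1 follows the zeros of $G_\gamma(x)=F(x)+\gamma x$ as $\gamma$ decreases. We assume $F(0)\neq0$.

---
**Algorithm 1** Inexact Newton Method from a Flat Start

1. $x=0$, $\gamma=\gamma_0=150M\|F(0)\|_\infty$, $\gamma_*=1/(1000H(1+MR))$
2. **while** $\gamma>\gamma_*$ **do**
3. &emsp;$\sigma=1/(50(1+M\|x\|_\infty))$ and $\gamma=(1-\sigma)\gamma$
4. &emsp;solve $(J(x)+\gamma I)s=-G_\gamma(x)$ up to $\|r\|_\infty\le\gamma/(200M)$, and set $x=x+s$
5. **end while**
6. **for** $k=0,1,\dots$ **do**, with $\delta_k=4^{-2^k}$
7. &emsp;solve $J(x)s=-F(x)$ up to $\|r\|_\infty\le\delta_k^2/(100MH)$, and set $x=x+s$
8. **end for**
---

**Theorem 3.2.** *Under these assumptions $x^*$ is the only zero of $F$. The first loop of Algorithm 1 ends after at most*
$$1+100(1+MR)\max\{0,\log(\gamma_0/\gamma_*)\}$$
*steps. After $k$ steps of the second loop, $\|x-x^*\|_\infty\le\delta_k/M$. All iterates satisfy $\|x\|_\infty\le2R+1/M$.*

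*Proof.* We have $F(y)-F(z)=\bar J(y-z)$, where $\bar J$ is the mean of $J$ along the segment and has the form (1). If $z=x^*$, the weights of $\bar J$ are positive wherever those of $J(x^*)$ are. So $\bar J$ is non-singular and $x^*$ is the only zero. By (4) we also have
$$\|y-z\|_\infty\le\|G_\gamma(y)-G_\gamma(z)\|_\infty/\gamma .$$
Hence $G_\gamma$ has at most one zero $x_\gamma$. Since $G_\gamma(x^*)=\gamma x^*$, this zero satisfies $\|x_\gamma-x^*\|_\infty\le R$.

The map $G_\gamma$ is a network system with the same constant $M$. Let $\lambda_\gamma(x)$ be $M$ times the norm of $G_\gamma(x)$ in the potential norm of $A=J(x)+\gamma I$. If $\tau\ge0$ and $\tau\|A^{-1}\|_\infty<1$, the Neumann series gives
$$\big\|(A-\tau I)^{-1}|h|\big\|_\infty\le\frac{\big\|A^{-1}|h|\big\|_\infty}{1-\tau\|A^{-1}\|_\infty}. \tag{17}$$

*First loop.* We show that $\lambda_\gamma(x)\le0.007$ whenever line 2 is reached. Initially this follows from (4). If it holds, Theorem 3.1(ii) shows that $x_\gamma$ exists and that
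$$M\|x\|_\infty\le2MR+0.014 .$$
Therefore $\sigma\ge1/(100(1+MR))$, which gives the stated number of steps.

Line 3 changes $G_\gamma(x)$ by $-\sigma\gamma x$. By (4), $M$ times the norm of this change is at most $\sigma M\|x\|_\infty\le0.02$. By (17), after line 3 we have
$$\lambda_\gamma(x)\le0.027/0.98\le0.028 .$$
By (4), $M$ times the norm of $r$ in line 4 is at most $0.005$. So (8) applies with $\rho=0.033$, and the new value is at most $(0.005+0.033^2)/0.934<0.007$.

*Transition.* When the loop ends, $\gamma H(1+MR)\le0.001$. Since $0\le(J(x^*)+\gamma I)^{-1}\le J(x^*)^{-1}$, we have $\lambda_\gamma(x^*)\le M\gamma RH\le0.001$. Apply Theorem 3.1(ii) to $G_\gamma$, once from $x^*$ and once from $x$. Both sequences converge to $x_\gamma$, so $\|A^{-1}\|_\infty\le1.21H$. Now (17) with $\tau=\gamma$ gives $\|J(x)^{-1}\|_\infty\le1.22H$ and
$$\lambda(x)\le\frac{0.007+1.21\gamma H(2MR+0.014)}{1-1.21\gamma H}<0.01 .$$

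*Second loop.* We show by induction that after $k$ steps $\lambda(x)\le\delta_k/25$ and $\|J(x)^{-1}\|_\infty\le1.4H$. These bounds give $M\|r\|_x\le0.014\delta_k^2$, so we can take $\rho_k=0.0435\delta_k$. Then (8) bounds the next value of $\lambda$ by $0.017\delta_k^2\le\delta_{k+1}/25$. As $\sum_k2\rho_k\le0.03$, the bound on the inverse persists by (7). Theorem 3.1(ii) and uniqueness give the error bound. □

### 3.2 When the Jacobian May Become Singular

The equations for the voltage magnitudes are not covered by Theorem 3.2. Their Jacobian need not be diagonally dominant, and it is singular at voltage collapse. In the squared magnitudes $x>0$ they read
$$F_i(x)=d_ix_i-\sum_{j\neq i}a_{ij}\sqrt{x_ix_j}-p_i=0,\qquad i=1,\dots,n, \tag{18}$$
where the sum includes $j=0$ and $x_0=1$. We assume that:

- $a_{ij}\ge0$, and the $p_i$ have arbitrary signs;
- $Y=\operatorname{diag}(d)-(a_{ij})_{i,j\ge1}$, with $a_{ii}=0$, is a non-singular M-matrix;
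- $U\ge2$ is an upper bound for all $d_i$, $a_{i0}$, $|p_i|$ and for $\|Y^{-1}\|_\infty$.

---
**Algorithm 2** Inexact Newton Method for Voltage Magnitudes

1. solve $Yz=\mathbf 1$ up to $\|Yz-\mathbf 1\|_\infty\le1/2$, and set $x=(4Uz)^2$, $f=F(x)$, $t=1$
2. **while** $t>\varepsilon/(74U^3)$ **do**
3. &emsp;$t=0.99t$
4. &emsp;solve $J(x)s=tf-F(x)$ up to $|r|\le10^{-3}tf$, and set $x=x+s$
5. **end while**
6. **for** $k=0,\dots,\lceil\log_2(3U^5/\varepsilon)\rceil-1$ **do**
7. &emsp;solve $J(x)s=tf-F(x)$ up to $|r|\le2^{-k}10^{-3}tf$, and set $x=x+s$
8. **end for**
---

**Theorem 3.3.** *Let $0<\varepsilon\le1$, and suppose that (18) has a positive solution. Then Algorithm 2 is well-defined and takes $O(\log(U/\varepsilon))$ steps, with an absolute constant. Its result satisfies $\|F(x)\|_\infty\le\varepsilon$, and $x>x^*$ for every positive solution $x^*$. As $\varepsilon\to0$ the result tends to the largest positive solution.*

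The proof uses a weighted form of the potential norm. Put
$$c_{ij}=a_{ij}\sqrt{x_ix_j},\qquad B=J(x)\operatorname{diag}(x),\qquad\Gamma(u)_i=\sum_jc_{ij}(u_i-u_j)^2 .$$
For a relative increment $u>-\mathbf 1$, with $u_0=0$ and $\alpha_i=\sqrt{1+u_i}$, we have exactly
$$F(x(1+u))=F(x)+Bu+N(u), \tag{19}$$
where
$$(Bu)_i=d_ix_iu_i-\frac12\sum_jc_{ij}(u_i+u_j),\qquad N(u)_i=\frac12\sum_jc_{ij}(\alpha_i-\alpha_j)^2 .$$

Fix a positive solution $x^*$, and call $x$ *admissible* if $x>x^*$ and $F(x)>0$. For such $x$ let $e=1-x^*/x$, so that $0<e<\mathbf 1$, and set $e_0=0$. Take $u=-e$ in (19). Since then $\alpha_i+\alpha_j\le2$, we get
$$Be=F(x)+N(-e)\ge F(x)+\Gamma(e)/8>0. \tag{20}$$
Thus $B$ is a non-singular M-matrix, and we can define
$$[h]_x=\big\|(B^{-1}|h|)/e\big\|_\infty .$$
This norm also satisfies (6). By (20), $[F(x)]_x\le1$ and $[\Gamma(e)]_x\le8$. The vector $e$ is unknown, but it is used only in the analysis.

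**Lemma 3.2.** *If $x$ is admissible, then $[\Gamma(u)]_x\le24\,[Bu]_x^2$ for all $u$.*

*Proof.* Let $\rho=[Bu]_x$. Write $u=e\varphi$ with $\varphi_0=0$, so that $|\varphi|\le\rho\mathbf 1$. For every vector $\psi$,
$$(B(e\psi))_i=\psi_i(Be)_i+\frac12\sum_jc_{ij}e_j(\psi_i-\psi_j).$$
Put $S_i=\sum_jc_{ij}e_j(\varphi_i-\varphi_j)^2$. Using the identity for $\psi=\varphi$ and for $\psi=\varphi^2$ gives
$$S=4\varphi\,(Bu)-2\varphi^2\,(Be)-2B(e\varphi^2).$$
Since $Be>0$ and $B^{-1}\ge0$, it follows that $B^{-1}S\le4\rho^2e$.

Further, $u_i-u_j=\varphi_i(e_i-e_j)+e_j(\varphi_i-\varphi_j)$ and $e_j\le1$. Hence $\Gamma(u)\le2\rho^2\Gamma(e)+2S$, and the norm of the right-hand side is at most $16\rho^2+8\rho^2$. □

**Lemma 3.3.** *Let $x$ be admissible, $[Bu]_x\le\rho\le1/20$, and $x_+=x(1+u)$. Then $x_+>x^*$ and $[N(u)]_x\le4\rho^2$. If $F(x_+)>0$, then $[h]_{x_+}\le2[h]_x$ for all $h$.*

*Proof.* From $|u|\le\rho e$ we get $x_+-x^*=x(e+u)>0$ and $N(u)\le\Gamma(u)/(8(1-\rho))$. Lemma 3.2 gives the bound on $N(u)$.

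Let $E$ be the derivative of $N$ at $u$. For a vector $w$ with $w_0=0$,
$$(Ew)_i=\frac12\sum_jc_{ij}(\alpha_i-\alpha_j)\Big(\frac{w_i}{\alpha_i}-\frac{w_j}{\alpha_j}\Big).$$
Write the last factor as $(w_i-w_j)/\alpha_i+w_j(1/\alpha_i-1/\alpha_j)$. This gives
$$|Ew|\le\frac{\sqrt{\Gamma(u)\Gamma(w)}}{4(1-\rho)}+\frac{\|w\|_\infty\Gamma(u)}{8(1-\rho)^2}.$$
By Lemma 3.2, (6) and $\|w\|_\infty\le[Bw]_x$, we obtain $[Ew]_x\le7\rho[Bw]_x$. The Neumann series then shows that
$$\|((B+E)^{-1}h)/e\|_\infty\le[h]_x/(1-7\rho).$$
At $x_+$ the matrix $B$ becomes $(B+E)\operatorname{diag}(1+u)$, and $e$ becomes $(e+u)/(1+u)$. For $h\ge0$ we conclude that
$$[h]_{x_+}=\Big\|\frac{(B+E)^{-1}h}{e+u}\Big\|_\infty\le\frac{[h]_x}{(1-7\rho)(1-\rho)}\le2[h]_x .\qquad\square$$

*Proof of Theorem 3.3.* In line 1 we have $1/(2U)\le z_i\le3U/2$. For $\tau\ge4U$,
$$F_i((\tau z)^2)=\tau z_i\big(\tau(Yz)_i-a_{i0}\big)-p_i\ge U .$$
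In particular $U\le f_i\le37U^3$. Moreover,
$$y>0\ \text{ and }\ F(y)<U\mathbf 1\quad\Longrightarrow\quad y<(4Uz)^2. \tag{21}$$
Otherwise $\tau=\max_i\sqrt{y_i}/z_i\ge4U$, and at a maximizing index $F_i(y)\ge F_i((\tau z)^2)\ge U$. So the starting point is admissible.

We show that every iterate is admissible, with
$$F(x)\ge0.999\,tf,\qquad\lambda:=[F(x)-tf]_x\le0.01 .$$
Initially $\lambda=0$. Assume that these bounds hold. Then $[tf]_x\le[F(x)]_x+\lambda\le1.01$. Consider a step $s=xu$ with new parameter $t_+=(1-\sigma)t$ and tolerance $|r|\le\zeta t_+f$, where $\sigma\le0.01$ and $\zeta\le0.001$. It satisfies
$$[Bu]_x\le\rho:=\lambda+1.01(\sigma+\zeta)\le0.022 .$$
By (19), $F(x_+)=t_+f+r+N(u)\ge0.999\,t_+f$. Lemma 3.3 shows that $x_+$ is admissible and that
$$\lambda_+\le2(1.01\zeta+4\rho^2)<0.01. \tag{22}$$
This completes the induction. In the second loop $\sigma=0$ and $\zeta=2^{-k}10^{-3}$. There (22) gives $\lambda\le2^{-k}/100$ after $k$ steps, again by induction.

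In the first loop $t_+f+r\le0.991\,tf<F(x)$, so $x$ decreases. In the second loop it grows by a total factor below $2$. Hence $x_i\le72U^4$ throughout. Since $F(x)>0$ implies $\sum_jc_{ij}\le d_ix_i+|p_i|$, we have
$$\|B\|_\infty\le145U^5,\qquad\|B^{-1}\|_\infty\le2/(tU), \tag{23}$$
where the second bound follows from (20).

At the end, $\|tf\|_\infty\le\varepsilon/2$ and $\|F(x)-tf\|_\infty\le\|B\|_\infty\lambda\le\varepsilon/2$. The iterates do not depend on $x^*$, so the result exceeds every positive solution. By (21) the results are bounded as $\varepsilon\to0$. Every limit point is a solution that dominates all positive solutions, and is therefore the largest one. □

No non-singularity of $J(x^*)$ was used. The usual Newton region shrinks to a point at voltage collapse, but the norm $[\cdot]_x$ rescales at the same rate.

### 3.3 Counting the Linear Iterations

For Algorithm 1, let $W$ bound $\|J(x)\|_\infty$ on the ball $\|x\|_\infty\le2R+1/M$, and put $\Theta=(2+MR)WH$.

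**Corollary 3.1.** *Suppose that each linear iteration at least halves the maximum norm of the linear residual.*

*(i) Under the assumptions of Theorem 3.2, Algorithm 1 reaches $\|x-x^*\|_\infty\le\varepsilon$ after a total of*
$$O\big((1+MR)\log^2\Theta+\log(2+1/(M\varepsilon))\big)$$
*linear iterations. All its matrices have condition number $O(\Theta)$.*

*(ii) Under the assumptions of Theorem 3.3, Algorithm 2 uses a total of $O(\log^2(U/\varepsilon))$ linear iterations. Written in the unknown $u=s/x$, all its systems have condition number $(U/\varepsilon)^{O(1)}$.*

*Proof.* (i) As $\|F(0)\|_\infty\le WR$, the first loop has $O((1+MR)\log\Theta)$ steps. In this loop $\gamma\ge0.98\gamma_*$, so $A=J(x)+\gamma I$ has condition number at most $1+W/\gamma=O(\Theta)$. The right-hand side has maximum norm at most $0.028\|A\|_\infty/M$. Hence $O(\log\Theta)$ iterations meet the tolerance.

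In the second loop the condition number is at most $1.4WH$, and $\|F(x)\|_\infty\le W\delta_k/(25M)$. So step $k$ needs $O(2^k+\log\Theta)$ iterations. With $\ell=\log(2+1/(M\varepsilon))$, this loop costs $O(\ell+\log\Theta\,\log(2+\ell))=O(\ell+\log^2\Theta)$.

(ii) Since $Yz>0$, the bounds on $z$ give $\|Y\|_\infty\le4U^3$. By (23), the remaining condition numbers, the right-hand sides and the reciprocal tolerances are all $(U/\varepsilon)^{O(1)}$. □

Thus Algorithm 1 converges quadratically in the Newton steps and linearly in the linear iterations, after a start-up cost that is now bounded explicitly.

A suitable linear solver exists. We use the following result of [1], which builds on [7].

> Let $A$ be a non-singular M-matrix of order $n$ with at most $m$ non-zero entries, and let $K\ge\|A\|_\infty\|A^{-1}\|_\infty$ be given. For any $b$ and $\delta\in(0,1/2]$, a randomized algorithm returns, with high probability, a vector $s$ with $\|As-b\|_2\le\delta\|b\|_2$ in $m\,(\log(nK/\delta))^{O(1)}$ operations.

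With $\delta=1/(2\sqrt n)$, one call halves the residual in the maximum norm. The residual can be checked, so a failed call can be repeated.

## 4 Applications

Consider a connected network with $m$ lines. Line $ij$ has admittance $y_{ij}=g_{ij}-\mathrm ib_{ij}$ with $g_{ij}\ge0$, and with $b_{ij}>0$ in the alternating current case. If bus $i$ has voltage $v_ie^{\mathrm i\theta_i}$, the power entering the line at that bus is
$$P_{ij}+\mathrm iQ_{ij}=(g_{ij}+\mathrm ib_{ij})\big(v_i^2-v_iv_je^{\mathrm i\theta_{ij}}\big),\qquad\theta_{ij}=\theta_i-\theta_j. \tag{24}$$
We count real arithmetic operations and elementary function evaluations at unit cost.

### 4.1 Direct Current Grids and Reactive Power

A direct current grid satisfies $v_i\sum_jg_{ij}(v_i-v_j)=p_i$ at its free buses, with $g_{ij}>0$. This is (18) with $x=v^2$, after the buses of fixed voltage are merged into node $0$ and their voltages are absorbed into $a_{i0}$. If there is at least one such bus, $Y$ is a non-singular M-matrix.

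With the angles fixed, the reactive power equations also have the form (18), with
$$d_i=\sum_jb_{ij},\qquad a_{ij}=b_{ij}\cos\theta_{ij}+g_{ij}\sin\theta_{ij}.$$
Here $a_{ij}\ge0$ and the M-matrix property of $Y$ are assumptions. They hold automatically for lossless lines with $|\theta_{ij}|\le\pi/2$ and at least one bus of fixed voltage.

**Corollary 4.1.** *For these problems, given $U$ and $0<\varepsilon\le1$, a randomized algorithm using $m(\log(nU/\varepsilon))^{O(1)}$ operations either returns positive voltages with mismatch at most $\varepsilon$, or reports that no positive solution exists. With high probability the report is not made for a solvable problem.*

*Proof.* Run Algorithm 2 with the budget given by Corollary 3.1(ii). Report failure if an iterate is not positive, the budget is exceeded, or the final mismatch is too large. Theorem 3.3 gives the claim. □

### 4.2 Active Power

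Now fix all magnitudes, and let bus $0$ be the slack bus with $\theta_0=0$. With $\phi_{ij}=\arctan(g_{ij}/b_{ij})$, the equations at the other buses are
$$\sum_j\Big(g_{ij}v_i^2+v_iv_j|y_{ij}|\sin(\theta_{ij}-\phi_{ij})\Big)=p_i. \tag{25}$$
The power at both ends of a line increases with the angle at that end exactly on the central range $|\theta_{ij}|<\pi/2-\phi_{ij}$. Suppose that (25) has a real solution $\theta^*$ such that, for some $\mu>0$,
$$|\theta^*_i-\theta^*_j|\le\pi/2-\phi_{ij}-\mu\ \text{ on all lines},\qquad\|\theta^*\|_\infty\le R. \tag{26}$$
The differences are differences of real numbers, so solutions that wind around a cycle are excluded. We may take $R\le n\pi/2$. Put
$$W=2\max_i\sum_jv_iv_j|y_{ij}|,\qquad c_{\min}=\sin\mu\,\min_{ij}v_iv_j|y_{ij}| .$$
The Jacobian at $\theta^*$, with the slack row and column included, has a positive left null vector $\omega$. Its entries are the marginal loss factors of the buses, up to scaling. Let $\chi=\max_i\omega_i/\min_i\omega_i$, which equals $1$ without losses.

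**Corollary 4.2.** *Assume (26), and let $\mu$, $R$ and an upper bound for $\chi$ be given. For $0<\varepsilon\le 1$, with high probability $\theta^*$ is computed to accuracy $\varepsilon$ in*
$$\Big(1+\frac R\mu\Big)\,m\,\Big(\log\frac{n\chi W}{c_{\min}\varepsilon}\Big)^{O(1)}$$
*operations. On every network this is polynomial in $n$, $m$, $1/\mu$, $\log(W/c_{\min})$ and $\log(1/\varepsilon)$, because one may always use the bound $\chi\le(W/c_{\min})^n$.*

*Proof.* Outside $[-\pi/2+\mu,\pi/2-\mu]$, replace the sine in (25) by its tangent lines at the end points. By (26), $\theta^*$ remains a solution. The logarithm of the derivative of the modified sine has Lipschitz constant $\cot\mu\le1/\mu$. So the new system has the form (3) with $M=2/\mu$. Its line weights are at least $c_{\min}$, and $\|J\|_\infty\le W$ everywhere.

To bound $H$, let $u=J(\theta^*)^{-1}\mathbf 1$ and $u_0=0$. Multiply the identity in the proof of Lemma 2.1, taken over all $n+1$ buses, by $\omega^T$. Then use the Cauchy–Schwarz inequality along a path from a maximizer of $u$ to bus $0$. This gives
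$$n\,\omega_{\max}\|u\|_\infty\ge\sum_{i\ge1}\omega_iu_i=\frac12\sum_{i,j}\omega_ic_{ij}(u_i-u_j)^2\ge\frac{\omega_{\min}c_{\min}}{2n}\|u\|_\infty^2 .$$
We can therefore take $H=2n^2\chi/c_{\min}$ and apply Corollary 3.1(i).

Finally, the balance $\omega_j\sum_kc_{jk}=\sum_i\omega_ic_{ij}$ gives $\omega_i\le\omega_jW/c_{\min}$ for adjacent buses, and hence the bound on $\chi$. □

### 4.3 The Coupled Equations

The generality of (2) also allows load buses with unknown magnitudes. Generator buses have prescribed magnitude and active power, one of them being the slack bus. Load buses have prescribed complex power.

An *element* is either a line between two generators, or a connected component of the load buses together with all its incident lines. The generators on these lines are its *terminals*.

**Corollary 4.3.** *For all $q\ge2$ and $\beta\ge1$ there is a $\delta>0$ with the following property. Suppose that:*

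- *each element has at most $q$ buses and $q$ lines;*
- *each element has a scale $b>0$ such that its lines satisfy $b\le b_{ij}\le\beta b$ and $g_{ij}\le\delta b$, and its loads have modulus at most $\delta b$;*
- *there is a solution whose magnitudes lie within $\delta$ of $1$, and whose real angles differ by at most $\delta$ within each element and are bounded by $R$.*

*Then eliminating the load buses gives, after modification away from this solution, a network system for the generator angles with $M$ depending only on $q$ and $\beta$. Given $R$ and a bound $K$ on the condition number of its Jacobian at the solution, with high probability these angles are computed to accuracy $\varepsilon\le1$ in $(1+R)\,m\,(\log(nK/\varepsilon))^{O(1)}$ operations. Here an evaluation of one element and its derivative counts as one operation, and the constants depend on $q$ and $\beta$.*

*Proof.* Consider one element and scale it so that $b=1$. Let $u$ hold the terminal angles relative to one terminal.

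For zero conductances and loads, unit terminal magnitudes and $u=0$, the flat profile solves the load equations. Their Jacobian there consists of two copies of a non-singular grounded Laplacian. There are finitely many possible graphs, and the susceptances range over a compact set. So the implicit function theorem gives, uniformly for small $\delta$, a unique load solution near the flat profile for $\|u\|_\infty\le2\delta$, with bounded derivatives.

Let $\Phi(u)$ be the resulting active powers at the terminals. In the unperturbed case $\Phi'(0)$ is the Schur complement $L$ of the Laplacian onto the terminals. The load buses of the element are connected, so $L$ joins every pair of terminals by a weight of at least some $c=c(q,\beta)>0$.

Take a smooth cut-off $\xi$ that equals $1$ for $\|u\|_\infty\le1$ and $0$ for $\|u\|_\infty\ge2$, and define
$$\tilde\Phi(u)=\Phi(0)+\Phi'(0)u+\xi(u/\delta)\big(\Phi(u)-\Phi(0)-\Phi'(0)u\big).$$
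Then $\tilde\Phi'=L+O(\delta)$ and $\tilde\Phi''=O(1)$ everywhere. For small $\delta$, the element therefore has the form (1), with all weights between its terminals in $[c/2,C]$ for some $C=C(q,\beta)$. Since each terminal is joined to every other one, the bound on $\tilde\Phi''$ gives (2) for the element. Summing over the elements preserves (2), by the Cauchy–Schwarz inequality.

The cut-off is inactive at the assumed solution, so its generator angles solve the modified system. The network is connected, so the Jacobian is non-singular. All weights stay within constant factors of their values at the solution, so $WH=O(K)$. Corollary 3.1(i) completes the proof. □

The smallness conditions in Corollary 4.3 are local. They restrict neither the size of the network nor the total angle spread.

## 5 Conclusions

In this paper the inexact Newton method was analyzed in norms given by the potential of the absolute residual. For network systems, this yields a local theorem in which the error reduction is close to the forcing term, with absolute constants.

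Following a path in these norms gave global bounds on the Newton steps and on the total number of linear iterations. Under the stated M-matrix assumption, the voltage magnitude equations are solved to a given mismatch in nearly linear time, up to and including voltage collapse. The lossy active power equations with a stable solution are solved in nearly linear time multiplied by $1+R/\mu$, where the logarithmic factors include the spread of the loss factors.

The results do not cover the coupled equations with large connected sets of load buses, or the GMRES and ILU solver of [13]. They assume exact arithmetic, and no numerical experiments were performed.
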